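# The Price of Not Knowing the Voting Order in Online Manipulation of Scoring Rules

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online manipulation of a sequential election, a coalition sees the votes cast so far and must succeed whatever the later voters do. The winning margin it can force depends heavily on the order in which the remaining voters will vote. We ask how much the coalition loses by not *knowing* that order. We measure the loss in ballots, one ballot being the most by which a single remaining voter can change the difference of two scores.

For scoring rules with $m$ candidates and deterministic strategies, the worst-case answer is $\Theta(\log m)$ ballots. For every scoring rule, all weights, and any number of voters, one greedy strategy that ignores the future comes within $4\ln m$ ballots of the optimum for every order simultaneously. Conversely, for each $\varepsilon>0$ there is a simple scoring rule under which, for large $m$ and even without weights, every deterministic strategy that does not know the order sometimes loses $(1-\varepsilon)\ln m$ ballots. Some loss remains for efficient strategies that do know the order. The optimal margin can always be estimated in polynomial time to within $2\ln m$ ballots, but for weighted elections under $(2,1,\ldots,1,0)$ it is NP-hard to estimate it to within any constant number of ballots.

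## Keywords

Approximation, computational social choice, manipulation, online algorithms, scoring rules, sequential voting

## 1. INTRODUCTION

When votes are cast openly and one at a time, a strategic voter can react to earlier voters but must guard against later ones. Hemaspaandra, Hemaspaandra, and Rothe [9] formalized this as *online manipulation*. In their main model the coalition knows the order of the remaining voters. They also consider an unknown order, and then ask whether the coalition can succeed under all orders.

That is a severe demand, because the order can matter enormously. Suppose three candidates are tied under Borda's rule, and $n$ manipulators and $n$ nonmanipulators have yet to vote. If the manipulators vote last, they can keep their favorite tied for first by reversing the other votes. If they vote first, the others can make that favorite lose by at least $n/2$ points. So a guarantee for the worst order says little about the order that actually occurs.

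We ask a different question. *Can a coalition that does not know the order do almost as well, on every order, as a coalition that knew it in advance?* Our results, all for scoring rules, are as follows.

- It can. A greedy strategy, used in [9] for unweighted $k$-approval and $k$-veto, is within $4\ln m$ ballots of optimal for every scoring rule and all weights (Theorem 1). The number of voters does not enter the bound. For Borda the loss is at most half a ballot, and one more manipulator, as heavy as the heaviest remaining voter, makes up for it wherever she is placed (Theorem 3).
- The logarithm cannot be avoided by any deterministic strategy that is ignorant of the order. This holds for unweighted voters under the rules $(K+1,K,\ldots,K,0)$, $K\ge2$, when the coalition accepts all candidates but one (Theorem 5). It also holds for a single preferred candidate under the best-worst rule $(2,1,\ldots,1,0)$ with weights at most 3 (Theorem 6).
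- For weighted best-worst elections, no polynomial-time strategy stays within a constant number of ballots of optimal unless $\mathrm P=\mathrm{NP}$, even if it is given the order (Theorem 4). In standard, nonsequential manipulation of this rule, the greedy strategy loses at most half a ballot.

*Related Work.*

The model and the greedy strategy are from [9]. That paper also shows that weighted online manipulation is NP-hard for every scoring vector with $\alpha_2>\alpha_m$. It does not treat approximation.

Earlier approximation results for coalitional manipulation of scoring rules assume that all nonmanipulative votes are known. In that setting, Zuckerman, Procaccia, and Rosenschein [14] show that the greedy strategy for Borda needs at most one extra manipulator of maximum weight. Theorem 3 extends this to the online setting. Xia, Conitzer, and Procaccia [13] handle all scoring rules with $m-2$ extra manipulators by rounding divisible votes, and our benchmark is an online relative of their relaxation. Keller, Hassidim, and Hazon [10] approximate the margin, as we do, with an error bound proportional to the coalition's total weight. Guo, Hu, and Zhang [8] use majorization to analyze the top and bottom parts of a coalition's votes separately.

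Our closest technical ancestors are *cup games*, in which one player fills cups and another empties them. Greedy emptying keeps all cups within a logarithmic height. This is due to Dietz and Sleator [5] and Adler et al. [1] for one processor, and to Kuszmaul [11] for several. Bar-Noy et al. [4] give a logarithmic competitive ratio for one processor with bursty arrivals. From this literature we take the use of harmonic bounds on the fullest cups, and the filling strategy that works on ever smaller sets. Majorization is applied to cup games in [12] and to online allocation in [3]. In an election, the two players have different moves, arbitrary weights, and an arbitrary order of turns. We must compare a strategy with the value of each such game, and our lower bounds must separate an informed player from an uninformed one.

## 2. PRELIMINARIES

*Scoring Rules.*

A scoring vector is a list $\alpha_1\ge\cdots\ge\alpha_m$ of integers. A voter of nonnegative integer weight $w$ gives $w\alpha_i$ points to her $i$th choice, and the candidates with the most points win. Adding a constant to all entries changes no score difference. *Borda* is $(m-1,\ldots,1,0)$ and *best-worst* is $(2,1,\ldots,1,0)$. A voter *vetoes* the candidate she ranks last.

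*Online Manipulation.*

An instance in the model of [9] specifies the candidates, the votes already cast, and the remaining voters in order. Each remaining voter has a weight and is marked as a manipulator or a nonmanipulator, and the first is a manipulator. The instance also gives the coalition's preference order and a candidate $d$.

We call $d$ and the candidates the coalition prefers to $d$ *good*, and the others *bad*. There are $g$ good and $b$ bad candidates, and we assume $b\ge1$. The question is whether the manipulators, each seeing all earlier votes, can ensure that some good candidate wins.

*Sums of Scores.*

For a vector $v$, let $P_j(v)$ be the sum of its first $j$ entries and $S_j(v)$ the sum of its $j$ largest entries. The function $j\mapsto S_j(v)$ is concave. We write $x_+=\max(x,0)$ and $H_k=1+\frac12+\cdots+\frac1k$.

*Complexity-Theoretic Background.*

3-Partition asks whether positive integers $a_1,\ldots,a_{3k}$ with sum $kT$ can be divided into $k$ triples, each of sum $T$. It is NP-complete even when the numbers are written in unary [7].

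## 3. OUR MEASURE OF REGRET

The *margin* of a completed election is the highest good score minus the highest bad score. The *value* $\mathit{val}$ of an instance is the largest margin the coalition can guarantee. Online manipulation thus asks whether $\mathit{val}\ge0$. The destructive goal of having no bad winner corresponds to $\mathit{val}>0$.

All strategies in this paper are deterministic. The *regret* of a strategy on an instance is $\mathit{val}$ minus the margin that the strategy guarantees there. If $W$ is the largest weight of a remaining voter, one *ballot* is
$$\beta=W(\alpha_1-\alpha_m)$$
points.

A strategy is *order-oblivious* if its vote never depends on the order of the voters who come after the current one. It may depend on everything else, including who those voters are, what they weigh, and which of them are manipulators. Its running time is unrestricted.

The *greedy vote* lists the good candidates from highest to lowest current score, followed by the bad candidates from lowest to highest current score. Ties are broken in any fixed way. The *greedy strategy* always casts this vote, and so is order-oblivious.

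## 4. GENERAL RESULTS

THEOREM 1. *For every scoring vector and every weighted instance: (1) The greedy strategy has regret at most $2\beta\ln(gb)\le4\beta\ln m$. (2) One can compute in polynomial time, even with the scoring vector as part of the input, a rational number $\nu$ such that*
$$\nu-2\beta\ln b\ \le\ \mathit{val}\ \le\ \nu+2\beta\ln g.$$

We will compare the election with an idealized one in which candidates merge instead of overtaking each other. Real votes do make candidates overtake each other, and the resulting errors might add up over many voters. The following lemma shows that one fixed allowance absorbs them all.

LEMMA 2. *Let $\gamma_1,\ldots,\gamma_{k-1}\ge0$, and define $\delta_1,\ldots,\delta_{k-1}$ by one of the two formulas*
$$\text{(a)}\quad\delta_i=\sum_{p=1}^{k-1}\frac{\gamma_p}{|i-p|+1},\qquad\qquad\text{(b)}\quad\delta_i=\max_p\gamma_p .$$
*Let $v,f\in\mathbb R^k$ satisfy $v_{i+1}-v_i\le\gamma_i$ and $f_i-f_{i+1}\ge\delta_i$ for all $i<k$. If $P_j(v)\le P_j(f)$ for all $j$, then $S_j(v)\le P_j(f)$ for all $j$.*

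PROOF. Consider (a). Let $A$ be a set of positions holding $j$ largest entries of $v$. We may assume $A\ne\{1,\ldots,j\}$. Let $a+1$ be the first position outside $A$ and let $c$ be the last position in $A$, so $a<j<c$. The window $\{a+1,\ldots,c\}$ has $s=j-a$ positions in $A$ and $t=c-j$ positions outside $A$. Let $v'$ and $v''$ be the averages of $v$ over these two parts. Put $\Gamma=\gamma_{a+1}+\cdots+\gamma_{c-1}$.

Walk around the cycle $a+1,\ldots,c,a+1$. The step from $i$ to $i+1$ raises $v$ by at most $\gamma_i$. The closing step does not raise it, since $c\in A$ and $a+1\notin A$. So any two entries of $v$ in the window differ by at most $\Gamma$, and $v'-v''\le\Gamma$.

Let $f'$ and $f''$ be the averages of $f$ over $\{a+1,\ldots,j\}$ and $\{j+1,\ldots,c\}$. Expanding the sums gives
$$S_j(v)=\frac{tP_a(v)+sP_c(v)+st(v'-v'')}{s+t},\qquad P_j(f)=\frac{tP_a(f)+sP_c(f)+st(f'-f'')}{s+t}.$$
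It therefore suffices to prove $f'-f''\ge\Gamma$. We have
$$f'-f''=\sum_{i=a+1}^{c-1}\tau_i(f_i-f_{i+1}),$$
where $\tau_i=(i-a)/s$ for $i\le j$ and $\tau_i=(c-i)/t$ for $i\ge j$. By formula (a), it is enough to show that
$$\sum_{i=a+1}^{c-1}\frac{\tau_i}{|i-p|+1}\ge1\qquad\text{whenever }a<p<c.$$
By symmetry assume $p\le j$, and put $q=p-a$, so $1\le q\le s$. By the inequality of arithmetic and geometric means, the terms with $i\le j$ alone contribute
$$\frac1s\sum_{\ell=1}^{s}\frac{\ell}{|\ell-q|+1}\ \ge\ \left(\frac{s!}{q!\,(s+1-q)!}\right)^{1/s}=\left(\frac1{s+1}\binom{s+1}{q}\right)^{1/s}\ge1 .$$

For (b), take a smallest set $A$ maximizing $\sum_{i\in A}v_i-P_{|A|}(f)$, and let $j=|A|$. If the maximum is positive, then $A$ is not an initial segment, so some $i$ has $i\notin A$ and $i+1\in A$. Removing $i+1$ strictly lowers the expression, and adding $i$ does not raise it. Hence $v_{i+1}>f_j$ and $v_i\le f_{j+1}$. This gives $v_{i+1}-v_i>\delta_j\ge\gamma_i$, a contradiction. □

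PROOF OF THEOREM 1. Call the good candidates one *side* and the bad candidates the other. The manipulators are *supporters* of the good side and *opponents* of the bad side. The nonmanipulators have the opposite roles.

Fix a side with $k$ candidates, and let $z$ be its current score vector, sorted from highest to lowest. For $0\le j\le k$ put
$$X(j)=\alpha_1+\cdots+\alpha_j,\qquad Y(j)=\alpha_m+\cdots+\alpha_{m-j+1}.$$
A voter of weight $w$ gives any $j$ candidates between $wY(j)$ and $wX(j)$ points in total.

We maintain a concave function $F$ on $\{0,\ldots,k\}$ with $F(0)=0$. Initially $F(j)=S_j(z)$. We then go through the remaining voters in order.

- For a supporter of weight $w$, replace $F$ by $F+wX$.
- For an opponent of weight $w$, replace $F$ by the least concave function that is at least $F+wY$.

This does not depend on the votes that the remaining voters cast. Each new value is obtained by addition and by interpolation between two points, so a common denominator grows by a factor of at most $k!$ per voter. The computation thus takes polynomial time. Let $\nu$ be the final value of $F(1)$ for the good side minus that for the bad side.

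Say that a supporter *votes greedily* if she ranks the side in the top $k$ positions, from highest to lowest score. An opponent *votes greedily* if she ranks it in the bottom $k$ positions, from lowest to highest score.

First, if all supporters vote greedily, then at all times
$$S_j(z)\ge F(j)\quad\text{for all }j.\tag{1}$$
A greedy supporter adds $wX(j)$ to both quantities. After any vote of an opponent, the new function $j\mapsto S_j(z)$ is at least the old $F+wY$. Being concave, it is at least the new $F$.

Next, put $\gamma_i=W(\alpha_{m-i}-\alpha_{m-i+1})$ for $1\le i<k$, and define $\delta$ by formula (a). Let $e\in\mathbb R^k$ be the vector with sum zero and $e_i-e_{i+1}=\delta_i$. We claim that if all opponents vote greedily, then at all times
$$S_j(z)\le F(j)+P_j(e)\quad\text{for all }j.\tag{2}$$
This holds initially because $e$ is nonincreasing with sum zero. Any vote of a supporter preserves it.

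A greedy opponent of weight $w$ produces the scores $v_i=z_i+w\alpha_{m-i+1}$, which satisfy $v_{i+1}-v_i\le\gamma_i$. Let $F^*$ be the updated function and put $f_i=F^*(i)-F^*(i-1)+e_i$. Concavity of $F^*$ gives $f_i-f_{i+1}\ge\delta_i$. Moreover,
$$P_j(v)=S_j(z)+wY(j)\le F(j)+wY(j)+P_j(e)\le P_j(f).$$
Lemma 2 gives $S_j(v)\le P_j(f)=F^*(j)+P_j(e)$, which proves (2).

The allowance for the side's top score is
$$e_1=\sum_{i=1}^{k-1}\Bigl(1-\frac ik\Bigr)\delta_i\ \le\ \sum_{p=1}^{k-1}\gamma_p\,(H_p+H_{k-p}-1)\ \le\ 2\beta\ln k,$$
since $\sum_p\gamma_p\le\beta$ and $H_p+H_{k-p}-1\le1+\ln(k^2/4)\le2\ln k$.

Manipulators who follow the greedy strategy vote greedily with respect to both sides. Applying (1) to the good side and (2) to the bad side, with $j=1$, shows that they guarantee a margin of at least $\nu-2\beta\ln b$.

Nonmanipulators who always cast the reverse of the greedy vote also vote greedily with respect to both sides. Applying (2) to the good side and (1) to the bad side shows that they hold every strategy of the coalition to at most $\nu+2\beta\ln g$. Both parts of the theorem follow. □

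The invariants hold after every vote. So the greedy coalition also need not know who will turn out to vote, or when the election will end.

## 5. RESULTS FOR TWO NATURAL VOTING SYSTEMS

For Borda, whose scores are evenly spaced, the logarithm disappears.

THEOREM 3. *For every weighted Borda instance: (1) The greedy strategy has regret at most $W(m-2)/2\le\beta/2$. (2) If one more manipulator of weight $W$ is inserted anywhere among the remaining voters, the greedy strategy guarantees a margin of at least $\mathit{val}+W$, where $\mathit{val}$ is the value of the original instance.*

PROOF. Here $\gamma_i=W$ for all $i$. Using formula (b) in the preceding proof gives $e_1=W(k-1)/2$. So the greedy strategy guarantees $\nu-W(b-1)/2$, while $\mathit{val}\le\nu+W(g-1)/2$. This proves (1).

Both updates of $F$ preserve pointwise inequalities and commute with adding a linear function of $j$. Since $X$ is concave, the new manipulator raises $F(j)$ on the good side by at least $jWX(g)/g$. Since $Y$ is convex and $F$ is concave, she raises $F(j)$ on the bad side by at most $jWY(b)/b$. These bounds persist to the end of the election, so $\nu$ grows by at least
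$$W\Bigl(m-\frac{g+1}2-\frac{b-1}2\Bigr)=\frac{Wm}2 .$$
This exceeds $W(m-2)/2$ by $W$, which proves (2). □

The order of magnitude in (1) is right for the greedy strategy, which can lose $\Omega(m)$ points even when only three unweighted manipulators remain [10].

Now consider best-worst with one good candidate, written as $(1,0,\ldots,0,-1)$. If only manipulators remain, the greedy strategy has regret at most $W=\beta/2$, by the usual list-scheduling argument. Namely, if the best bad candidate ends with $s$ points, every vetoed candidate ends with at least $s-W$, and no other votes give the vetoed candidates a smaller total. Once nonmanipulators are interleaved, no efficient strategy has such a guarantee unless $\mathrm P=\mathrm{NP}$.

THEOREM 4. *Consider weighted best-worst instances with one good candidate and a known order. (1) For every constant $c>0$, it is NP-hard to distinguish $\mathit{val}\ge0$ from $\mathit{val}<-c\beta$, even with unary weights. (2) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time strategy has regret $O(1)$ ballots. (3) Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$, no polynomial-time algorithm estimates $\mathit{val}$ to within $o(\log\log m)$ ballots, and no polynomial-time strategy has regret $o(\log\log m)$ ballots.*

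The appendix contains the proof.

## 6. THE COST OF UNCERTAINTY ABOUT THE ORDER

We now show that the worst-case bound of Theorem 1 is optimal among order-oblivious strategies, up to a factor of $4+o(1)$.

THEOREM 5. *Fix an integer $K\ge2$ and consider the rule $(K+1,K,\ldots,K,0)$. For every order-oblivious strategy and all large $m$, there is an unweighted instance with $m$ candidates, one of them bad, on which the regret is at least $\bigl(\frac{K-1}{K+1}-o(1)\bigr)\ln m$ ballots.*

The idea is that one order rewards spreading points over many good candidates, while other orders that begin in the same way punish spreading.

PROOF. Subtract $K$ from the scoring vector, so that a first place gives $1$ and a veto gives $-K$. For an integer $L\ge1$ put
$$\rho=\frac K{K-1},\qquad q_L=L^2+1,\qquad q_i=\lceil\rho q_{i+1}\rceil\quad(1\le i<L).$$
Then $q_i+K-1\le\rho(q_{i+1}+K-1)$, so $q_1\le\rho^{L-1}(L^2+K)$. Choose the largest $L$ with $Kq_1\le m-1$. Since $\ln\rho\le1/(K-1)$, we have $L\ge(K-1-o(1))\ln m$. A ballot is $K+1$ points, so it suffices to force regret $L$.

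No votes have been cast. The *main order* begins with $L$ phases, where phase $i$ consists of $Kq_i$ manipulators followed by $q_i$ nonmanipulators. Then come $L^2$ nonmanipulators, and finally $R=K(L^2+q_1+1)$ manipulators. The *$i$th alternative order* agrees with the main order through the manipulators of phase $i$. It continues with all remaining manipulators and then all remaining nonmanipulators.

We compare the given strategy with informed strategies that always veto the bad candidate. Against the given strategy, the nonmanipulators always rank the bad candidate first and veto a leading good candidate. The bad candidate then ends with at least as many points as in any play of an informed strategy. So it suffices to compare the highest good scores.

Let $h_i$ be the highest good score under the given strategy just after the manipulators of phase $i$. By obliviousness, it is the same in the main order and in the $i$th alternative order.

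*Case 1: $h_i\le Kq_i-L$ for some $i$.* Use the $i$th alternative order. By always ranking the same good candidate first, the coalition could guarantee her $R-KL^2$ points.

When $h_i$ is measured, let $M$ manipulators and $N$ nonmanipulators remain, and put
$$\theta=M-KN=R-KL^2-Kq_i\ge K.$$
Suppose these manipulators rank the good candidate $c$ first $a_c$ times. The number of vetoes then needed to bring all good scores to at most $h_i+\theta$ is at most
$$\sum_{c:\,a_c>\theta}\Bigl\lceil\frac{a_c-\theta}K\Bigr\rceil\le\frac{M-\theta+K-1}K<N+1 .$$
The nonmanipulators achieve this by always vetoing a leader. So the regret is at least $R-KL^2-h_i-\theta=Kq_i-h_i\ge L$.

*Case 2: $h_i>Kq_i-L$ for all $i$.* Use the main order. In phase $i$, an informed coalition gives one point each to $Kq_i$ good candidates who have at least $i-1$ points. At least $(K-1)q_i$ of them escape the vetoes of that phase, and $(K-1)q_i\ge Kq_{i+1}$ for $i<L$. After phase $L$, more than $L^2$ good candidates have at least $L$ points. One of them escapes the next $L^2$ vetoes and can be raised to at least $L+R$.

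For the given strategy, let $\Pi$ be the sum of the positive parts of the good scores. The manipulators of phase $i$ add at most $Kq_i$ to $\Pi$. We claim that the nonmanipulators of that phase remove at least $\min(Kq_i,h_i)$. This is clear if each of their vetoes hits a score of at least $K$. Otherwise, consider the first that hits a score $s<K$. The original leader has by then fallen from $h_i$ to at most $s$. So at least $h_i-s_+$ has been removed, and this veto removes $s_+$ more.

Thus $\Pi$ grows by at most $L$ per phase, and $\Pi\le L^2$ after phase $L$. Each of the next $L^2$ vetoes lowers $\Pi$ by at least one while it is positive, so $\Pi$ reaches zero. No good candidate ends with more than $R$ points, and the regret is again at least $L$. □

The logarithm is also needed for the traditional goal of electing one particular candidate. The proof is in the appendix.

THEOREM 6. *For every order-oblivious strategy and every $m\ge19$, there is a best-worst instance with $m$ candidates, one of them good, and with weights at most $3$, on which the regret is at least $\lfloor\log_9\frac{m-1}2\rfloor$ points, and hence $\Omega(\log m)$ ballots.*

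## 7. CONCLUSIONS AND OPEN QUESTIONS

Under a scoring rule, the voting order can change the attainable margin by an amount linear in the number of voters. Advance knowledge of the order, however, is worth only $\Theta(\log m)$ ballots in the worst case.

Three questions remain. The worst-case coefficient of $\ln m$ lies between $1$ and $4$, and we do not know its value. For polynomial-time strategies that know the order, there is a gap between the conditional $\log\log m$ lower bound of Theorem 4 and the $\log m$ upper bound of Theorem 1. Finally, we do not know whether an analogue of Theorem 4 holds for unweighted voters under some scoring rule.

## 8. REFERENCES

[1] M. Adler, P. Berenbrink, T. Friedetzky, L. Goldberg, P. Goldberg, and M. Paterson. A proportionate fair scheduling rule with good worst-case performance. In *Proc. SPAA*, 2003.

[2] M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L. Schulman, and O. Waarts. Fairness in scheduling. *Journal of Algorithms*, 29(2), 1998.

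[3] S. Banerjee, R. Deo-Campo Vuong, and R. Kleinberg. Water-filling is universally minimax optimal. arXiv:2603.26893, 2026.

[4] A. Bar-Noy, A. Freund, S. Landa, and J. Naor. Competitive on-line switching policies. *Algorithmica*, 36(3), 2003.

[5] P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. In *Proc. STOC*, 1987.

[6] U. Faigle, W. Kern, and G. Turán. On the performance of on-line algorithms for partition problems. *Acta Cybernetica*, 9, 1989.

[7] M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.

[8] Q. Guo, Y. Hu, and R. Zhang. The geometry of coalition power: Majorization, lattices, and displacement in multiwinner elections. arXiv:2601.16723, 2026.

[9] E. Hemaspaandra, L. Hemaspaandra, and J. Rothe. The complexity of online manipulation of sequential elections. arXiv:1310.6997, 2013. Full version: arXiv:1202.6655.

[10] O. Keller, A. Hassidim, and N. Hazon. New approximations for coalitional manipulation in scoring rules. *Journal of Artificial Intelligence Research*, 64:109–145, 2019.

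[11] W. Kuszmaul. Achieving optimal backlog in the vanilla multi-processor cup game. In *Proc. SODA*, 2020.

[12] W. Kuszmaul and S. Narayanan. Optimal time-backlog tradeoffs for the variable-processor cup game. arXiv:2205.01722, 2022.

[13] L. Xia, V. Conitzer, and A. Procaccia. A scheduling approach to coalitional manipulation. In *Proc. ACM EC*, 2010.

[14] M. Zuckerman, A. Procaccia, and J. Rosenschein. Algorithms for the coalitional manipulation problem. *Artificial Intelligence*, 173(2), 2009.

## APPENDIX. DEFERRED PROOFS

Both proofs use the same setup. Write best-worst as $(1,0,\ldots,0,-1)$. The only good candidate is $d$, and we call the others *rivals*. No votes have been cast. The first voter is a manipulator of weight $0$, present only because the model requires a manipulator to begin.

The other voters come in *rounds*. A round is a list of nonmanipulators followed by a list of manipulators of the same total weight. It is *perfect* if its manipulators can be divided into groups, one for each nonmanipulator, so that each group weighs exactly as much as its nonmanipulator.

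If all rounds are perfect, then $\mathit{val}\ge0$. Indeed, let all manipulators rank $d$ first, and let each group veto its nonmanipulator's first choice, or any rival if that choice was $d$. Then $d$ ends with at least $0$ points and every rival with at most $0$.

When bounding the margin from above, we let every nonmanipulator veto $d$ and *raise* a rival, that is, rank her first. Then $d$ ends with at most $0$ points. From now on, "veto" refers only to manipulators' vetoes. A rival's *height* is the weight that has raised her minus the weight that has vetoed her. Her score is at least her height, so a final height of $h$ forces a margin of at most $-h$.

**Proof of Theorem 4.** The following lemma turns the tiny errors forced by a no-instance of 3-Partition into a constant fraction of a ballot, in a way that can be repeated. Playing on candidates of nearly equal height, so that a sum of squares grows, is an idea from lower bounds for the carpool problem [2].

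LEMMA 7. *Given a unary 3-Partition instance $I$ and an integer $r\ge1$, one can compute, in time polynomial in $|I|$ and $r$, a power of two $\lambda$, an integer $N\ge2r$, and a list of rounds with weights in $[\lambda,4\lambda]$, such that $\lambda$ and $N$ are polynomially bounded and the following hold.*

1. *If $I$ is a yes-instance, all the rounds are perfect.*
2. *If $I$ is a no-instance, then from any real heights at which some $N$ rivals average at least $h$, the nonmanipulators can ensure that after these rounds some $r$ rivals average at least $h+\lambda/4$.*

**Proof of Lemma 7.** Let $I$ consist of $a_1,\ldots,a_{3k}$ with sum $kT$. Put $M=4(4r+kT)$ and $\mathit{tag}(i)=Mi+M^2i^2$. Let $\lambda$ be the least power of two that is at least $100(\mathit{tag}(4r)+kT)$.

A round contains $4r$ tagged copies of $I$. Copy $i$ has $k$ nonmanipulators of weight $3\lambda+3\,\mathit{tag}(i)+T$, and one manipulator of weight $\lambda+\mathit{tag}(i)+a_j$ for each $j$. So a round has $J=4rk$ nonmanipulators with weights in $[3\lambda,3.03\lambda]$, followed by $3J$ manipulators with weights in $[\lambda,1.01\lambda]$. Put
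$$t=18r^2\lambda^2,\qquad N=2(r+\lambda tJ).$$
The list consists of $N^3$ *batches* of $t$ such rounds each. Part 1 and the size bounds are immediate.

Suppose $I$ is a no-instance. Say that three manipulators *match* a nonmanipulator if their weights sum to hers. If they are from copies $i_1,i_2,i_3$ and she is from copy $i$, then comparing digits in base $M$ shows that their numbers $a_j$ sum to $T$, that $i_1+i_2+i_3=3i$, and that $i_1^2+i_2^2+i_3^2=3i^2$. Hence $i_1=i_2=i_3=i$. No copy can be matched completely, and so:

(∗) Disjoint triples of a round's manipulators can match at most $J-4r$ of its nonmanipulators.

Shift the heights so that $h=0$, and let $S$ be the given set of $N$ rivals. The nonmanipulators will raise only members of $S$, so the total height of $S$ is nonnegative after every round. They *succeed* if, initially or after some round, some $r$ members of $S$ average at least $\lambda/4$. From then on they raise only these members, whose total height then cannot fall over a round. We describe how they play until they succeed, and derive a contradiction from a play in which they never do.

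*The strategy.* At the start of a batch, the highest $r$ members of $S$ average less than $\lambda/4$, and hence so does the upper half of $S$. The lower half therefore averages more than $-\lambda/4$, so everyone in the upper half is above $-\lambda/4$. Thus the $\lambda tJ$ members of ranks $r+1,\ldots,N/2$ have heights in $(-\lambda/4,\lambda/4)$.

Cut this interval into $\lambda$ pieces of length $1/2$. Some set $Q$ of $tJ$ of these members lies in one piece, whose midpoint we call $\theta$. During the batch, the nonmanipulators raise each member of $Q$ exactly once.

*The potential.* Let $\Phi$ be the sum of the squared heights in $S$. Before and after each batch, the observations above show that all heights in $S$ are below $r\lambda/2\le N\lambda/4$. They are also above $-N\lambda/4$, because their sum is nonnegative and the highest $N-1$ average less than $\lambda/4$. So at these times
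$$0\le\Phi\le N^3\lambda^2/16.$$
We show that each of the $N^3$ batches increases $\Phi$ by at least $\lambda^2$, which is the desired contradiction.

*Counting errors.* Count only the raises and vetoes of the current batch. A raised member with at most two vetoes has height above $-\lambda/4+3\lambda-2.02\lambda>\lambda/4$. So after each round there are fewer than $r$ such members. After $j$ rounds, $jJ$ members have been raised and $3jJ$ vetoes have been cast. It follows that fewer than $3r$ of those vetoes have gone to candidates who are still unraised at that time.

Consider the $J$ members raised in one round. Fewer than $3r$ were vetoed in earlier rounds of the batch, and fewer than $r$ have at most two vetoes when the round ends. So more than $J-4r$ of them receive at least three vetoes in this round and none earlier. By (∗), one of these receives either at least four vetoes or three that do not match her raise. Any four vetoes outweigh any raise. So, whatever happens later in the batch, her height changes over the batch by a nonzero integer. This applies to at least $t$ members of $Q$, one from each round.

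*The increase.* For $c\in S$, let $z_c$ be her height at the start of the batch and $\eta_c$ its change over the batch. The sum $D=\sum_{c\in S}\eta_c$ equals the weight of the vetoes cast outside $S$. The change in $\Phi$ is
$$\sum_{c\in S}\bigl(\eta_c^2+2\eta_c(z_c-\theta)\bigr)+2\theta D.$$
For $c\in Q$ we have $|z_c-\theta|\le1/4$, so her term is nonnegative, and it is at least $1/2$ if $\eta_c\ne0$. For $c\in S\setminus Q$ we have $\eta_c\le0$ and $z_c-\theta\le r\lambda$, so her term is at least $-2r\lambda|\eta_c|$. Also $2\theta D\ge-2r\lambda D$. Fewer than $3r$ vetoes were cast outside $Q$, and they weigh at most $4r\lambda$ in total. Hence $\Phi$ grows by at least
$$t/2-8r^2\lambda^2=r^2\lambda^2\ge\lambda^2.$$
❑ Lemma 7

Given $I$ and an integer $L\ge1$, put $r_L=1$. For $\ell=L,\ldots,1$, apply the lemma with $r=r_\ell$. Call the resulting rounds *stage $\ell$*, and call the resulting numbers $\lambda_\ell$ and $r_{\ell-1}=N$. Let $\Lambda=\max_\ell\lambda_\ell$, and multiply the weights of stage $\ell$ by the integer $\Lambda/\lambda_\ell$. The lemma allows real heights, so it applies to each scaled stage with $\Lambda$ in place of $\lambda$.

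The election has $r_0$ rivals and runs stages $1,\ldots,L$ in that order. Its weights are at most $4\Lambda$, so $\beta\le8\Lambda$. With $n=|I|\ge2$, it can be written down, with unary weights, in time $n^{C^L}$ for an absolute constant $C>1$.

If $I$ is a yes-instance, then $\mathit{val}\ge0$. Otherwise the nonmanipulators can ensure that after stage $\ell$ some $r_\ell$ rivals average at least $\ell\Lambda/4$. Hence
$$\mathit{val}\le-L\Lambda/4\le-L\beta/32.$$
Taking a constant $L>32c$ proves (1).

The nonmanipulators' strategy is well defined whether or not $I$ is a no-instance, and it runs in time polynomial in the size of the election. Play it against a strategy whose regret is less than $L\beta/32$. The final margin exceeds $-L\beta/32$ exactly if $I$ is a yes-instance. This proves (2).

For (3), take $L=\lceil\log_C\log_2n\rceil$ for large $n$. The election then has size $n^{O(\log n)}$, so $\log\log m=O(L)$. An estimate with error $o(\log\log m)$ ballots, or a strategy with that regret, separates the two cases for all large $n$. This would decide 3-Partition in time $n^{O(\log n)}$. ❑ Theorem 4

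**Proof of Theorem 6.** We use the familiar device from online scheduling of two sequences that begin alike but must be packed differently (see [6]). For $n$ divisible by $3$, the rounds $A(n)$ and $B(n)$ both begin with $n$ nonmanipulators of weight $3$ and then $n$ manipulators of weight $1$. Round $A(n)$ ends with $n$ manipulators of weight $2$. Round $B(n)$ ends with $2n/3$ manipulators of weight $3$. Both rounds are perfect.

A *phase of size $n$* consists of $A(n)$ and $B(n)$ in either order, with the same voters in its first $2n$ places in both cases. Let $L=\lfloor\log_9\frac{m-1}2\rfloor$, and use phases of sizes $9^L,9^{L-1},\ldots,9$. All resulting orders have the same set of voters, and all have $\mathit{val}\ge0$. Since the strategy is deterministic and order-oblivious, we may choose the order within a phase after seeing the phase's first $2n$ votes.

For an integer $h$, let $\Pi_h$ be the sum of $(\text{height}-h)_+$ over all rivals. If $\Pi_h>0$, the nonmanipulators can keep it from decreasing over a round by all raising a highest rival. We claim that if $\Pi_{h-1}\ge2n$ before a phase of size $n$, then we can force $\Pi_h\ge2n/9$ after it. By the preceding observation, it suffices to reach this bound before the phase or at the end of its first round.

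Suppose $\Pi_h<2n/9$ before the phase. Heights are integers, so at least $\Pi_{h-1}-2\Pi_h\ge n$ rivals have height exactly $h$. Raise a set $Q$ of $n$ such rivals to height $h+3$. Let $\ell$ be the number of members of $Q$ who then receive a veto of weight $1$.

- If $\ell\ge5n/9$, continue with $B(n)$. The total excess of $Q$ above height $h$ starts at $3n$, which equals the round's total veto weight. At most $n-\ell$ vetoes of weight $3$ can reduce this excess by a full $3$, and each of the others wastes at least $1$. So the excess left is at least $2n/3-(n-\ell)\ge2n/9$.
- If $\ell<5n/9$, continue with $A(n)$. More than $4n/9$ members of $Q$ end the round at an odd distance from $h$. The deviations from $h$ in $Q$ have nonnegative sum, so the positive ones make up at least half of the total absolute deviation. The excess is again at least $2n/9$.

This proves the claim. Initially $\Pi_{-1}=m-1\ge2\cdot9^L$. Applying the claim for $h=0,\ldots,L-1$ gives $\Pi_{L-1}\ge2$ at the end. Some rival then has height at least $L$, so the margin is at most $-L$, although $\mathit{val}\ge0$. ❑ Theorem 6
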